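# Mistake Bounds for the Structured Perceptron: A Proof from Two Squares

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the mistake bound $(R+D)^2/\delta^2$ for the structured perceptron of (Collins 2002). The bound holds for arbitrary training data, and contains the convergence theorem for separable data as the case $D=0$. The proof expands two squares at each mistake and adds up the results. It needs no enlarged feature space, no Cauchy–Schwarz inequality, and no optimization over a free parameter. The simplification concerns the general bound: on separable data the argument reduces to a classical one of Ridgway.

## 1 Introduction

The perceptron algorithm (Rosenblatt 58) is a standard way of training linear models for tagging and parsing. Its use on these problems is justified by two theorems in (Collins 2002). The first limits the number of mistakes on separable data to $R^2/\delta^2$. The second, which implies the first, limits the number of mistakes in one pass over arbitrary data to $(R+D)^2/\delta^2$. Here $R$ bounds the length of an update, $\delta$ is a margin, and $D$ measures how far the data falls short of that margin.

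Collins proves the first theorem by the method of (Novikoff 62), bounding the length of the weight vector from above and below. He then follows (Freund & Schapire 99) in reducing the second theorem to the first, with one new feature for each training example. Later work on classification avoids this reduction. One route is through a direct inequality between the number of mistakes and its square root (Beygelzimer et al. 2017). Another is through the regret bound for online subgradient descent (Orabona 2019). See (Mohri & Rostamizadeh 2013) for a survey of related bounds.

This paper describes a proof which uses fewer tools. Write the desired bound as $N^2$, and let $k$ be the number of mistakes. We bound the contribution of the updates by $R(k+N^2)$, and the contribution of the margin shortfalls by $D(k+N^2)$. Together the contributions are at least $2k(R+D)$, so $k\le N^2$.

The ingredients have a history. Tracking the squared distance from the weights to a multiple of a separating vector is due to (Ridgway 62); see (Block & Levin 70; Duda & Hart 73), and (Bauschke & Tung 2026) for the attribution and a recent extension. Combining such a distance with a completed square for the loss appears in the analysis of passive-aggressive algorithms (Crammer et al. 2006). What we add is a scaling under which both estimates produce the same factor $k+N^2$, so that the sharp perceptron bound follows by addition. Section 4 compares the proofs and states the limits of the gain.

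## 2 Parameter Estimation

We work in the general setting of (Collins 2002), which has three components:

- A training sequence $(x_i,y_i)$, $i=1\ldots n$.
- For each input $x$, a set of candidate outputs $\mathbf{GEN}(x)$, with $y_i\in\mathbf{GEN}(x_i)$.
- A feature vector $\Phi(x,y)\in\mathbb{R}^d$ for each input/output pair.

In a trigram tagger, for example, $x$ is a sentence, $\mathbf{GEN}(x)$ contains its possible tag sequences, and $\Phi$ counts tag trigrams and tag/word pairs.

Figure 1 gives the training algorithm. Ties may be broken in any way. As in the original, maxima over candidates are assumed to exist, which is automatic when the candidate sets are finite. A *mistake* is a step at which $z\neq y_i$.

> **Inputs:** The training sequence, and a number of passes $T$.
>
> **Initialization:** $\bar\alpha=0$.
>
> **Algorithm:** In each pass, for $i=1\ldots n$:
> - Choose $z\in\mathbf{GEN}(x_i)$ maximizing $\bar\alpha\cdot\Phi(x_i,z)$.
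> - If $z\ne y_i$, add $\Phi(x_i,y_i)-\Phi(x_i,z)$ to $\bar\alpha$.
>
> **Output:** $\bar\alpha$.

Figure 1: The structured perceptron.

## 3 Theory for the Algorithm

This section states the two theorems, and section 5 proves them. Norms are Euclidean. Throughout, $R$ is any number such that
$$\|\Phi(x_i,y_i)-\Phi(x_i,z)\|\le R\qquad\text{for all } i \text{ and all } z\in\mathbf{GEN}(x_i).$$

**Definition 1** *The margin of a unit vector $\mathbf U$ on example $i$ is*
$$m_i=\mathbf U\cdot\Phi(x_i,y_i)-\max_{z\in\mathbf{GEN}(x_i),\,z\ne y_i}\mathbf U\cdot\Phi(x_i,z),$$
*with $m_i=+\infty$ if $y_i$ is the only candidate. The sequence is **separable with margin** $\delta>0$ if some unit vector has $m_i\ge\delta$ for every $i$.*

**Theorem 1** *(Collins 2002) If the training sequence is separable with margin $\delta$, then over any number of passes the algorithm in figure 1 satisfies*
$$\textit{Number of mistakes}\le\frac{R^2}{\delta^2}.$$

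Thus, given enough passes, the algorithm completes one without a mistake, however large the candidate sets are.

### 3.1 Inseparable data

To drop the assumption of separability, we record the amount by which each example misses the margin.

**Definition 2** *For a unit vector $\mathbf U$ and $\delta>0$, the shortfall on example $i$ is $\epsilon_i=\max\{0,\delta-m_i\}$. We write $D_{\mathbf U,\delta}=\sqrt{\sum_{i=1}^n\epsilon_i^2}$.*

**Theorem 2** *(Collins 2002) For every training sequence, every unit vector $\mathbf U$ and every $\delta>0$, the first pass of the algorithm in figure 1 satisfies*
$$\textit{Number of mistakes}\le\frac{(R+D_{\mathbf U,\delta})^2}{\delta^2}.$$

The algorithm does not depend on $\mathbf U$ or $\delta$, so the bound may be minimized over both. This is the form in which Collins states it.

### 3.2 Generalization

Collins also quotes from (Freund & Schapire 99) a bound on the test error of the voted perceptron. It comes from combining the mistake bound with an online-to-batch conversion. We neither use nor reprove that conversion.

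## 4 Comparisons

### 4.1 Earlier proofs

Figure 2 lists the steps in the proofs of theorem 2 that we know, carried over to the structured setting where necessary. All four also use one recursion for a squared norm.

| Proof | New features | Further inequalities | Parameter optimized |
|---|---|---|---|
| Reduction (Freund & Schapire 99; Collins 2002) | $n$ | Cauchy–Schwarz in $\mathbb R^{d+n}$ | size of new features |
| Direct (cf. Beygelzimer et al. 2017) | none | Cauchy–Schwarz in $\mathbb R^d$ and in $\mathbb R^k$ | none |
| Regret (cf. Orabona 2019) | none | Cauchy–Schwarz in $\mathbb R^k$ | step size |
| Section 5 | none | $2a\le 1+a^2$ | none |

Figure 2: Steps in four proofs of theorem 2, where $k$ is the number of mistakes. The reduction must also check that the new features leave the first pass unchanged.

The strongest competitor is the direct proof. It shows that the final weights satisfy $\|\bar\alpha\|\le R\sqrt k$, and then applies Cauchy–Schwarz twice:
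$$k\delta\;\le\;\mathbf U\cdot\bar\alpha+\sum_{\text{mistakes } i}\epsilon_i\;\le\;R\sqrt k+D_{\mathbf U,\delta}\sqrt k .$$
Our proof removes the first application, and replaces the second with an inequality in one real variable. All its constants are fixed before the run begins, and the inequality it produces is linear in $k$. It can be derived by running Ridgway's argument in the enlarged space of Freund and Schapire and then eliminating the new coordinates, although checking it requires neither construction.

The gain is modest, and has two limits. It is a saving in tools rather than in lines: for a reader who takes Cauchy–Schwarz as free, the direct proof is about as short. Also, for theorem 1 taken alone, we have found nothing simpler than Ridgway's proof.

### 4.2 A case of equality

The following example shows that the bound cannot be improved. Fix $R>0$ and $D\ge0$, and give each of $n$ distinct inputs two candidates, $y_i$ and $z_i$. Let $\Phi(x_i,y_i)$ be $R$ times the $i$'th coordinate vector of $\mathbb R^n$, and let $\Phi(x_i,z_i)=0$. Every step of the first pass is a tie. If ties go to $z_i$, there are $n$ mistakes.

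Now take $\mathbf U=(1,\ldots,1)/\sqrt n$ and $\delta=(R+D)/\sqrt n$. Each shortfall is $D/\sqrt n$, so $D_{\mathbf U,\delta}=D$ and the bound in theorem 2 is exactly $n$.[1]

[1] The last line of the proof in (Collins 2002) prints the numerator as $R^2+D_{\mathbf U,\delta}^2$. The example shows that this is a misprint. The theorem is stated correctly there.

## 5 Proofs of the Theorems

We prove theorem 2 from first principles, and obtain theorem 1 as a special case.

**Proof of Theorem 2:** Write $D=D_{\mathbf U,\delta}$, and number the mistakes of the first pass $j=1\ldots k$. At mistake $j$, let $\bar\alpha^j$ be the current weights, $v_j$ the update, and $e_j$ the shortfall of the example. Then $\bar\alpha^1=0$, $\bar\alpha^{j+1}=\bar\alpha^j+v_j$, and
$$\bar\alpha^j\cdot v_j\le0,\qquad \|v_j\|\le R,\qquad \mathbf U\cdot v_j+e_j\ge\delta,\qquad \sum_{j=1}^k e_j^2\le D^2. \tag{1}$$
The first fact holds because the chosen candidate scores at least as high as the correct one. The next two follow from the definitions. The last holds because a pass visits each example once.

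We use only Eq. 1, which remains true when $R$ or $D$ is increased. The bound is continuous in both, so we may assume $R,D>0$.

Define
$$N=\frac{R+D}{\delta},\qquad p_j=N\mathbf U-\frac{\bar\alpha^j}{R}.$$
Expanding $\|p_{j+1}\|^2=\|p_j-v_j/R\|^2$ and using the first two facts in Eq. 1 gives
$$\|p_j\|^2-\|p_{j+1}\|^2=\frac{2N\,\mathbf U\cdot v_j}{R}-\frac{2\bar\alpha^j\cdot v_j+\|v_j\|^2}{R^2}\;\ge\;\frac{2N\,\mathbf U\cdot v_j}{R}-1. \tag{2}$$
Expanding $(Ne_j/D-1)^2\ge0$ gives
$$\frac{N^2e_j^2}{D^2}\;\ge\;\frac{2Ne_j}{D}-1. \tag{3}$$

Sum each inequality over $j$. The left side of Eq. 2 telescopes to at most $\|p_1\|^2=N^2$. The left side of Eq. 3 also sums to at most $N^2$, by the last fact in Eq. 1. Hence
$$2N\sum_j\mathbf U\cdot v_j\le R(k+N^2),\qquad 2N\sum_j e_j\le D(k+N^2).$$
Adding these and using $\mathbf U\cdot v_j+e_j\ge\delta$ gives
$$2kN\delta\le(R+D)(k+N^2).$$
Since $N\delta=R+D$, this says that $2k\le k+N^2$. Therefore $k\le N^2$. $\blacksquare$

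**Proof of Theorem 1:** Making $T$ passes is the same as making one pass over $T$ consecutive copies of the training sequence. A unit vector with margin at least $\delta$ on every example has $D_{\mathbf U,\delta}=0$ on this longer sequence, and $R$ is unchanged. Theorem 2 gives the bound $R^2/\delta^2$. $\blacksquare$

## 6 Conclusions

We have derived both mistake bounds for the structured perceptron, with their exact constants, from one vector square and one scalar square. The two squares give the same estimate with weights $R$ and $D$, which accounts for the sum $R+D$ in the bound. Exact decoding is used only to obtain $\bar\alpha^j\cdot v_j\le0$. The proof therefore also bounds the number of updates under inexact search, provided that each update uses an incorrect candidate scoring at least as high as the correct one. This is the "violation" condition identified by (Huang et al. 2012).

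## References

Bauschke, H. H., and Tung, T. T. (2026). Finite Convergence of a Generalized Perceptron Algorithm. arXiv:2604.22265.

Beygelzimer, A., Orabona, F., and Zhang, C. (2017). Efficient Online Bandit Multiclass Learning with $\tilde O(\sqrt T)$ Regret. In *Proceedings of ICML 2017*. arXiv:1702.07958.

Block, H. D., and Levin, S. A. (1970). On the Boundedness of an Iterative Procedure for Solving a System of Linear Inequalities. *Proceedings of the AMS*, 26:229–235.

Collins, M. (2002). Discriminative Training Methods for Hidden Markov Models: Theory and Experiments with Perceptron Algorithms. In *Proceedings of EMNLP 2002*.

Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., and Singer, Y. (2006). Online Passive-Aggressive Algorithms. *Journal of Machine Learning Research*, 7:551–585.

Duda, R. O., and Hart, P. E. (1973). *Pattern Classification and Scene Analysis*. Wiley.

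Freund, Y., and Schapire, R. (1999). Large Margin Classification Using the Perceptron Algorithm. *Machine Learning*, 37(3):277–296.

Huang, L., Fayong, S., and Guo, Y. (2012). Structured Perceptron with Inexact Search. In *Proceedings of NAACL-HLT 2012*.

Mohri, M., and Rostamizadeh, A. (2013). Perceptron Mistake Bounds. arXiv:1305.0208.

Novikoff, A. B. J. (1962). On Convergence Proofs on Perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, 12:615–622.

Orabona, F. (2019). Online Learning: A Modern Introduction Using Convex Optimization. arXiv:1912.13213, revised version.

Ridgway, W. C. (1962). *An Adaptive Logic System with Generalizing Properties*. PhD thesis, Stanford University.

Rosenblatt, F. (1958). The Perceptron: A Probabilistic Model for Information Storage and Organization in the Brain. *Psychological Review*, 65:386–408.
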